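\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Direct Proof of the Frank-Wolfe Bound\\ for Oracle-based Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besan\c{c}on and Kurtz showed that a smoothed Frank-Wolfe algorithm solves robust problems with an uncertain linear objective to accuracy $\eps$ within $4D^2M^2/\eps^2$ iterations, where $D$ and $M$ are the diameters of the feasible region and of the uncertainty set. Their proof rests on Nesterov's smoothing theorem and on the convergence theorem for Frank-Wolfe. We prove the same statement, for the same iterates and with the same constant, using neither. The proof bounds the cost of the iterate in each scenario by an induction whose step is the sum of two elementary inequalities, one for each oracle that the algorithm calls.
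\end{abstract}

\section{Introduction}
In robust optimization, a decision is judged by its cost in the least favorable of a given set of scenarios. When the uncertainty affects only a linear objective, the problem reads
\begin{equation}\label{eq:RO}\tag{RO}
\min_{x\in\mathcal X}\max_{c\in\mathcal U}\ c^\top x,
\end{equation}
with a feasible region $\mathcal X\subset\R^n$ and an uncertainty set $\mathcal U\subset\R^n$, both nonempty, compact and convex. In combinatorial applications, $\mathcal X$ is the convex hull of a set of binary vectors. It may be hard to describe by inequalities even if linear functions are easy to minimize over it. One then treats linear minimization as an oracle and counts how often it is called.

The main theorem of \citet{BK} bounds this number for a Frank-Wolfe algorithm run on a smoothed objective. Their proof passes to the smoothed problem, applies the general theory of smooth convex minimization, and transfers the result back. We show that one can instead argue directly about the linear costs $c^\top x$.

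This note contains the following:
\begin{itemize}
\item A self-contained proof of \citet[Theorem 1]{BK}. Its only tools are the optimality condition of a projection and the inequality $a^\top b\le\frac{\mu}{2}\|a\|^2+\frac{1}{2\mu}\|b\|^2$.
\item Short derivations, from the same induction, of a stopping criterion and of the guarantees for approximate oracles and for a decreasing smoothing parameter.
\end{itemize}

\subsection{Preliminaries}
\subsubsection{Notation and Definitions}
All norms are Euclidean. We write $D$ for the diameter of $\mathcal X$ and $M$ for the diameter of $\mathcal U$. We take $M>0$, as is implicit in the choice $\mu=\eps/M^2$ below. The robust objective is $f(x):=\max_{c\in\mathcal U}c^\top x$, the point $x^*$ minimizes it over $\mathcal X$, and $f^*:=f(x^*)$.

\subsubsection{Frank-Wolfe Algorithms}
A Frank-Wolfe (FW) iteration minimizes a linearization of the objective over $\mathcal X$ and moves towards the minimizer \citep{FW}. For a convex objective with an $L$-Lipschitz gradient, the error after $t$ iterations is at most $2LD^2/(t+1)$; see \citet{Jaggi} or \citet[Theorem 3]{Lan}. The usual proof turns the Lipschitz condition into a quadratic upper bound (the descent lemma), uses convexity to compare with the optimum, and solves a recurrence.

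Two other analyses are close in spirit to ours, since they treat the gradient as a dual variable. \citet{Bach} identifies FW with mirror descent on the Fenchel dual. \citet{AW} and \citet{WAL} view FW as a repeated game between a follow-the-leader player and a best-response player. They obtain its rate from a regret bound and a theorem converting regret into an approximate equilibrium.

\subsubsection{Oracle-based Robust Optimization}
\citet{BHKM} solve robust problems through repeated calls to a deterministic solver, with the scenarios chosen by an online learning method.

The combination of FW with the smoothing technique of \citet{Nes05} appears for bilinear saddle-point problems in \citet[Section 4]{CJN}. \citet[Section 3.2]{Lan} lets the smoothing parameter decrease during the run, and \citet{YFLC} extend this to composite objectives. The latter authors compare the smoothed value of the iterate directly with the unsmoothed optimum (their Theorem 3.1). Our induction hypothesis is a scenario-wise form of that comparison.

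\citet{BK} apply smoothed FW to \eqref{eq:RO} and obtain the bound studied here. Table~\ref{tab:proofs} lists what the different routes to such a bound rely on. The elementary estimates that we use are standard, and neither the algorithm nor its rate is new. What we contribute is an arrangement of these estimates that needs no intermediate result.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}p{4cm}|p{7.6cm}}
Route & References & Ingredients\\\hline
Smooth minimization & \citet{CJN,Lan,YFLC,BK} & Differentiability of $f_\mu$, Lipschitz continuity of $\nabla f_\mu$, descent lemma, FW recurrence, comparison of $f$ with $f_\mu$\\\hline
Conjugate duality & \citet{Bach} & Smoothness of the conjugate of a strongly convex function, Fenchel duality, recurrence lemma, comparison of $f$ with $f_\mu$\\\hline
No-regret dynamics & \citet{AW,WAL} & Equivalence of FW with game dynamics, regret bound, conversion of regret into a primal gap, comparison of $f$ with $f_\mu$\\\hline
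Scenario-wise induction & this note & Optimality condition of the projection, one completed square, induction on $t$
\end{tabular}
\caption{Routes to the oracle complexity of smoothed FW. The smoothed objective $f_\mu$ is defined in Section~\ref{sec:smoothing}.}
\label{tab:proofs}
\end{table}

\section{Analysis of Smoothed Frank-Wolfe via Scenario Costs}
We first recall the algorithm and record the one property of its projection step that we need. We then prove the theorem and draw some consequences from the proof.

\subsection{Objective Smoothing}\label{sec:smoothing}
Fix a scenario $c_0\in\mathcal U$ and a parameter $\mu>0$, and put
\[
q(c):=\frac{\mu}{2}\|c-c_0\|^2,\qquad f_\mu(x):=\max_{c\in\mathcal U}\ c^\top x-q(c).
\]
The maximum is attained at a single point $g$, the projection of $c_0+x/\mu$ onto $\mathcal U$. For every $c\in\mathcal U$ we have
\begin{equation}\label{eq:projection}
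(c-g)^\top x\le\mu\,(c-g)^\top(g-c_0).
\end{equation}
Indeed, the segment from $g$ to $c$ lies in $\mathcal U$, so the quadratic being maximized has a nonpositive derivative at $g$ in the direction $c-g$.

Algorithm~\ref{alg:smoothed} is the method of \citet{BK}, with $x_t$ denoting the point computed in iteration $t$. It is FW applied to $f_\mu$, because $g=\nabla f_\mu(x)$. Our proof does not use this fact, but we verify it in Section~\ref{sec:relation} for completeness.

\begin{algorithm}[ht]
\KwData{$x_0\in\mathcal X$, $c_0\in\mathcal U$, $\mu>0$}
\For{$t=1,2,\dots$}{
$g_t\gets\argmax_{c\in\mathcal U}\ c^\top x_{t-1}-q(c)$ \hfill (projection oracle)\;
choose $v_t\in\argmin_{v\in\mathcal X}\ g_t^\top v$ \hfill (linear oracle)\;
$\gamma_t\gets\frac{2}{t+1}$\;
$x_t\gets x_{t-1}+\gamma_t(v_t-x_{t-1})$\;
}
\caption{Smoothed Frank-Wolfe \citep{BK}}
\label{alg:smoothed}
\end{algorithm}

\subsection{Oracle Complexity via Induction}
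We split the cost of $x_t$ in a scenario $c$ as $c^\top x_t=g_t^\top x_t+(c-g_t)^\top x_t$. The linear oracle controls the first term and the projection oracle controls the second.

\begin{theorem}[{\citealp[Theorem 1]{BK}}]\label{thm:main}
Let $\eps>0$ and run Algorithm~\ref{alg:smoothed} with $\mu=\eps/M^2$. Then $f(x_t)-f^*\le\eps$ in every iteration $t\ge 4D^2M^2/\eps^2$.
\end{theorem}

\begin{proof}
We show by induction on $t\ge1$ that
\begin{equation}\label{eq:claim}
c^\top x_t\le f^*+q(c)+\frac{2D^2}{\mu(t+1)}\qquad\text{for all }c\in\mathcal U.
\end{equation}
The linear oracle gives $g_t^\top v_t\le g_t^\top x^*\le f^*$, and hence
\begin{equation}\label{eq:first}
g_t^\top x_t=(1-\gamma_t)\,g_t^\top x_{t-1}+\gamma_t\,g_t^\top v_t\le f^*+q(g_t)+(1-\gamma_t)\frac{2D^2}{\mu t},
\end{equation}
where we used $q\ge0$ and the induction hypothesis for $x_{t-1}$ in the scenario $g_t$. For $t=1$ no hypothesis is needed, since $\gamma_1=1$. Next, for any $c\in\mathcal U$,
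\begin{equation}\label{eq:second}
\begin{aligned}
(c-g_t)^\top x_t&=(c-g_t)^\top x_{t-1}+(c-g_t)^\top(x_t-x_{t-1})\\
&\le\mu\,(c-g_t)^\top(g_t-c_0)+\frac{\mu}{2}\|c-g_t\|^2+\frac{\gamma_t^2D^2}{2\mu}\\
&=q(c)-q(g_t)+\frac{\gamma_t^2D^2}{2\mu},
\end{aligned}
\end{equation}
where the first summand is bounded by \eqref{eq:projection}, and the second by $a^\top b\le\frac\mu2\|a\|^2+\frac1{2\mu}\|b\|^2$ together with $\|x_t-x_{t-1}\|\le\gamma_tD$. When we add \eqref{eq:first} and \eqref{eq:second}, the term $q(g_t)$ cancels, and \eqref{eq:claim} follows from
\[
(1-\gamma_t)\frac{2}{t}+\frac{\gamma_t^2}{2}=\frac{2}{t+1}\left(\frac{t-1}{t}+\frac{1}{t+1}\right)\le\frac{2}{t+1}.
\]
For $\mu=\eps/M^2$ and $t+1\ge4D^2M^2/\eps^2$, each of the last two terms of \eqref{eq:claim} is at most $\eps/2$. Thus $c^\top x_t\le f^*+\eps$ for all $c\in\mathcal U$.
\end{proof}

The pseudocode in \citet{BK} gives the name $x_{t+1}$ to the point computed in iteration $t$. Since the proof only requires $t+1\ge4D^2M^2/\eps^2$, the theorem holds for the computed iterates under either labeling.

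The optimality of $v_t$ was used once, to bound the number $g_t^\top v_t$. This has the following consequence.

\begin{corollary}\label{cor:certificate}
Run Algorithm~\ref{alg:smoothed} with $\mu=\eps/M^2$, allowing the $v_t$ to be arbitrary points of $\mathcal X$. In every iteration $T\ge4D^2M^2/\eps^2$ we have
\[
f(x_T)\le\ell_T+\eps,\qquad\text{where }\ \ell_T:=\max_{1\le t\le T}g_t^\top v_t.
\]
\end{corollary}
\begin{proof}
Carry out the induction for $t\le T$ with $\ell_T$ in place of $f^*$.
\end{proof}

With an exact oracle, $\ell_T\le f^*$, so $f(x_T)-\ell_T\le\eps$ is a stopping criterion that certifies the accuracy and is met within the same number of iterations. If the oracle only guarantees $g_t^\top v_t\le\alpha\min_{v\in\mathcal X}g_t^\top v+\delta$ with $\alpha\ge1$ and $\delta\ge0$, we obtain $f(x_T)\le\alpha f^*+\delta+\eps$. Certificates and inexact oracles are familiar in this area; see \citet{Jaggi} and \citet{YFLC} for FW, and \citet{KS} for approximation algorithms in a multiplicative weights scheme.

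The induction also tolerates a smoothing parameter that decreases during the run, in which case $\eps$ need not be fixed in advance.

\begin{proposition}\label{prop:adaptive}
Assume $D>0$. Let $c_0\in\R^n$ be any point and put $R:=\max_{c\in\mathcal U}\|c-c_0\|$. If iteration $t$ of Algorithm~\ref{alg:smoothed} uses $\mu_t=\frac{2D}{R\sqrt{t+1}}$ in place of $\mu$, then for all $t\ge1$,
\[
f(x_t)-f^*\le\frac{2DR}{\sqrt{t+1}}.
\]
\end{proposition}
\begin{proof}
Put $q_t(c):=\frac{\mu_t}{2}\|c-c_0\|^2$. We prove \eqref{eq:claim} with $\mu_t$ and $q_t$ in place of $\mu$ and $q$. Inequality \eqref{eq:second} involves only iteration $t$ and does not use $c_0\in\mathcal U$, so it carries over. Since $\mu_t/\mu_{t-1}=\sqrt{t/(t+1)}$ lies between $1-\gamma_t$ and $1$, we have $(1-\gamma_t)q_{t-1}\le q_t$ and $1/\mu_{t-1}\le1/\mu_t$, so \eqref{eq:first} carries over as well. Adding the two completes the induction as before. Finally, $q_t(c)$ and $\frac{2D^2}{\mu_t(t+1)}$ are both at most $DR/\sqrt{t+1}$.
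\end{proof}

For $c_0=0$, this recovers \citet[Theorem 3.2]{YFLC} in the case of \eqref{eq:RO}, the result that \citet{BK} invoke for their adaptive variant.

\subsection{Relation to the Smooth Analysis}\label{sec:relation}
Inequality \eqref{eq:second} takes the place of both the smoothing theorem and the descent lemma. It is the one-step estimate known from the analysis of dual averaging and of follow-the-leader methods \citep{Nes09,WAL}. To see the connection, let $g$ be the maximizer defining $f_\mu(x)$. The computation in \eqref{eq:second}, with arbitrary $x,y\in\R^n$ in place of $x_{t-1},x_t$, gives the upper bound in
\[
0\le f_\mu(y)-f_\mu(x)-g^\top(y-x)\le\frac{1}{2\mu}\|y-x\|^2.
\]
The lower bound is just $f_\mu(y)\ge g^\top y-q(g)$. In particular $g=\nabla f_\mu(x)$, as stated in Section~\ref{sec:smoothing}. The smooth analysis arrives at this upper bound by differentiating $f_\mu$, proving that the gradient is Lipschitz continuous, and integrating it again. It then appeals to the convexity of $f_\mu$ at a minimizer of the smoothed problem. We avoid that step because $g_t$ is itself a scenario, so that $g_t^\top x^*\le f^*$ holds by definition.

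In terms of $f_\mu$, inequality \eqref{eq:claim} reads $f_\mu(x_t)\le f^*+\frac{2D^2}{\mu(t+1)}$. Apart from feasibility, this is all that the rest of the proof uses about $x_t$. One may therefore replace each $x_t$ by any feasible point whose smoothed value is no larger. Thus Theorem~\ref{thm:main} also holds for FW with exact line search and for fully-corrective FW.

\section{Conclusion}
The bound of $4D^2M^2/\eps^2$ iterations for \eqref{eq:RO} follows from adding the inequalities supplied by the two oracles, one iteration at a time. No general theorem on smoothing, duality, regret or FW convergence is required. The same argument handles approximate oracles, corrective steps and a decreasing smoothing parameter. We have not treated the lazy blended pairwise variant used in the experiments of \citet{BK}, whose steps need not improve on the FW step. It would be interesting to find an equally direct analysis for it.

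\end{document}
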